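# THE LIMITS OF NASH INDEXATION: FAMILIES OF COMPETING BANDITS WITH INFLUENCE AND COSTS

Claude

*Autonomous unpublished manuscript*

Nash's index theorem solves multiarmed bandit problems in which the arms influence one another's rewards multiplicatively, provided that the rewards are nonnegative. We show that a single negative reward, in one state of one arm, makes the problem EXPTIME-complete. It therefore has no polynomial-time solution, by indices or otherwise, and this conclusion needs no unproved hypothesis. We also locate the boundary. Each state defines a plane vector, made up of its reward and its expected loss of discounted influence. If the permitted directions lie in a half-plane, an index policy is optimal. For every other set of directions the problem is EXPTIME-complete.

## 1. Introduction

In the bandit problem of Gittins (1979), one of several Markov chains is chosen at each decision epoch. It earns a reward and makes a transition, while the others stay where they are. The joint state space is exponentially large, yet an optimal policy is obtained by computing an index for each chain separately.

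Nash (1980) discovered that this reduction survives a certain kind of interaction. In his model the choice of bandit $j$ at time $t$ earns

$$\alpha^t R_j\{X_j(t)\}\prod_{i\ne j}Q_i\{X_i(t)\},$$

where $Q_i$ is the *influence function* of bandit $i$. Glazebrook (1993), following Whittle (1980), interpreted Nash's indices as equivalent retirement rewards and penalties, and extended the theorem to bandits with their own decision structure. He remarked on how little was known about the general case of the model, in which discounted influence may grow. For later work, see Glazebrook and Greatrix (1995) and Crosbie and Glazebrook (2000).

In Glazebrook's formulation all rewards are nonnegative. Gittins' theorem needs no such hypothesis, since a constant may be added to every reward. In the presence of influence this changes the problem. Yet costs are present in research planning, a principal application of the model, and they appear whenever a budget constraint is priced by a Lagrange multiplier. The best results known to us on rewards of either sign are these:

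1. Denardo, Park and Rothblum (2007) and Denardo, Feinberg and Rothblum (2013) obtain optimal index policies in three cases: all rewards are nonnegative, all are nonpositive, or discounted influence never grows in expectation. The later paper accommodates constraints in the third case only.
2. Kawase, Makino and Seimi (2018) and Kubo, Makino and Sakamoto (2024) allow arbitrary signs when each bandit is a single deterministic job. The jobs may be sorted by an angle, and some cyclic shift of the sorted order is optimal.

The second result suggests that the general problem might be solved by a Nash index with values on a circle. We show that it has no efficient solution of any kind, and we determine how far the index theorem extends:

1. Take a family covered by Nash's theorem and add one fixed bandit, which exerts no influence and alternately pays and receives one unit. Deciding whether immediate retirement is optimal is then EXPTIME-complete (Theorem 7).
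2. Restrict the directions of the vectors $\{R_i(x),\,Q_i(x)-\alpha P_iQ_i(x)\}$ in any way, where $P_i$ is the transition matrix of bandit $i$. Either they lie in a half-plane, and the problem reduces to one of the three known cases, or it is EXPTIME-complete (Theorem 9).
3. Nash's model, with nonnegative rewards, becomes EXPTIME-complete under one budget constraint (Corollary 10). The problem with costs remains PSPACE-hard for every fixed discount rate, and also for deterministic bandits (Theorem 11).

Negative results such as those of Banks and Sundaram (1994) and Olszewski and Weber (2015) show that index policies fail, but leave room for other efficient methods. The closest intractability results are the PSPACE-hardness of restless bandits [Papadimitriou and Tsitsiklis (1999)], the EXPTIME-completeness of general succinctly described decision processes [Littman (1997)] and the NP-hardness of matrix versions of the job-ordering problem [Kubo, Makino and Sakamoto (2024)]. Our bandits are much more restricted. They are frozen when not chosen, have one action each, evolve independently and interact through a single positive number. The main task is to show that this number can carry an arbitrary computation.

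Section 2 describes the model and its tractable cases. Section 3 introduces a game which Section 4 embeds in a family with one cost. The classification and its consequences are in Section 5.

## 2. Families with costs

A *family* consists of finitely many bandits and a discount rate $\alpha\in(0,1)$, with the following features:

1. Bandit $i$ has a finite state space $\Omega_i$, a transition matrix $P_i$, a reward function $R_i:\Omega_i\to\mathbb R$ and an influence function $Q_i:\Omega_i\to(0,\infty)$.
2. At each epoch $t=0,1,\ldots$ one bandit is chosen. It alone makes a transition.
3. The choice of $j$ at $t$ earns $\alpha^t r(t)$, where $r(t)=R_j\{X_j(t)\}\prod_{i\ne j}Q_i\{X_i(t)\}$.
4. Policies may be randomised and may depend on the history. The greatest expected total reward from the joint state $x$ is $V(x)$.

In computational statements all data are rational and written in binary. The *value problem* is to decide, given a family, a state $x$ and a number $v$, whether $V(x)\ge v$. Linear programming on the joint state space finds $V$ and all optimal actions in exponential time, so the problem lies in EXPTIME.

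Hardness refers to polynomial-time reductions. By the time hierarchy theorem of Hartmanis and Stearns (1965), for each EXPTIME-hard problem there is a $c>0$ such that no algorithm solves its instances of length $s$ in time $O(2^{s^c})$.

Write $\Pi(x)=\prod_iQ_i(x_i)$ and $D_i=Q_i-\alpha P_iQ_i$. If $j$ is chosen at $t$, the conditional expectation of $\Pi\{X(t)\}-\alpha\Pi\{X(t+1)\}$ is $D_j\prod_{i\ne j}Q_i$. Multiplying by $\alpha^t$ and summing, we obtain the following fact.

**(2.1)** *Replacing every $R_i$ by $R_i+\mu D_i$ adds $\mu\Pi(x)$ to the expected reward of every policy from $x$.*

**DEFINITION 1.** A *cone* is a nonempty set $\mathcal K\subseteq\mathbb Q^2$ closed under multiplication by positive rationals. It need not be convex. A family is of *type* $\mathcal K$ if $\{R_i(x),D_i(x)\}\in\mathcal K$ for all $i$ and all $x\in\Omega_i$.

An *index policy* ranks all the states of all the bandits and always chooses the bandit whose current state ranks highest.

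**PROPOSITION 1.** *If $\mathcal K$ lies in a closed half-plane bounded by a line through the origin, then every family of type $\mathcal K$ has an optimal index policy. The policy and its value can be found in polynomially many arithmetic operations.*

**PROOF.** Put $G_j(x,y)=\alpha P_j(x,y)Q_j(y)/Q_j(x)$. This matrix is nonnegative, and its powers tend to zero because it is similar to $\alpha P_j$. The function $v=V/\Pi$ solves

$$v=\max_j\,(R_j/Q_j+G_jv),$$

with $G_j$ acting on coordinate $j$. For such equations, Denardo, Feinberg and Rothblum [(2013), Hypothesis C and Sections 4–6] prove the assertions of the proposition if all rewards are nonnegative, or all are nonpositive, or all the $G_j$ are substochastic.

Now suppose that $aR_i+bD_i\ge0$ throughout, with $(a,b)\ne(0,0)$. For a given family we may take $a$ and $b$ rational. If $a\neq0$, then (2.1) with $\mu=b/a$ gives rewards of one sign. If $a=0$, then $b>0$, since $D_i>0$ where $Q_i$ is greatest. The row sums $1-D_j/Q_j$ of $G_j$ are then at most 1. □

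**DEFINITION 2.** The *trader* is the bandit with $Q\equiv1$ which alternates between two states with rewards $-1$ and $+1$. Choosing it in the first state is a *purchase*, and in the second a *sale*. A *standard bandit* has one state and $Q=1$.

Choosing for ever a standard bandit with reward $M(1-\alpha)$ earns $M\Pi(x)$. This is retirement subject to influence, as in Glazebrook (1993).

**EXAMPLE.** Let the trader compete with a bandit which earns nothing and alternates between influence $\frac12$ and influence 1. Start with the trader about to buy and the influence low. Buying, raising the influence, selling and lowering it again, repeatedly, earns $(\alpha^2-\frac12)/(1-\alpha^4)$. This is unbounded as $\alpha\to1$.

An index policy never chooses the lowest ranked of the four states, so it chooses one of the bandits at most once. Its rewards form at most two alternating series with decreasing terms, and it earns at most 2. Thus a cost can make it profitable for the bandits to cooperate in an endless cycle. We shall make each turn of such a cycle perform one move of a game.

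## 3. Survival games

**DEFINITION 3.** A *survival game* with $n$ registers has *positions* $u\in\{1,\ldots,8\}^n$ and a list of *forbidden pairs*. Each forbidden pair names two different entries of the $(2n+1)$-tuple $(u,c,v)$, and a value for each. Here $u,v$ are positions and $c\in\{0,1\}$. The triple $(u,c,v)$ is *legal* if it realises no forbidden pair.

In position $u$ a fair coin $c$ is tossed. The player sees it and moves to some $v$ with $(u,c,v)$ legal. If there is no such $v$, play ends.

The game is *safe* if there is a nonempty set $S$ of positions such that, for every $u\in S$ and every $c$, some $v\in S$ makes $(u,c,v)$ legal. It is *$T$-bounded* if the expected number of moves is at most $T$ from every position and under every strategy.

The next lemma recasts known results on interactive proofs. The protocol in part (i) is the layer-by-layer method of Goldwasser, Kalai and Rothblum (2015), which rests on the sum-check of Lund, Fortnow, Karloff and Nisan (1992). We give the argument because we need a verifier which stores everything it uses.

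**LEMMA 2.** (i) *For every language $\mathcal L$ in EXPTIME there is a polynomial-time map from words $z$ to pairs consisting of a survival game and an integer $T\geq 1$, written in binary. The game is safe if $z\in\mathcal L$ and $T$-bounded otherwise.*

(ii) *If $\mathcal L$ is in PSPACE, we may take $T$ polynomial in $|z|$.*

(iii) *If $\mathcal L$ is in PSPACE, we may instead arrange that legality does not depend on the coin.*

**PROOF.** We first find a verifier which stores polynomially many bits and runs for $T_0$ steps, with $\log T_0$ polynomial in $|z|$. At each step it receives a fresh public coin and then a bit from a prover, and it may ignore either. If $z\in\mathcal L$, the prover can force acceptance. Otherwise acceptance has probability at most $\frac12$.

For (ii), the protocol of Shamir (1992) is such a verifier, with $T_0$ polynomial. For (iii), run the machine for $\mathcal L$ itself.

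For (i), take a one-tape machine for $\mathcal L$ which uses less than $2^k$ time and space, with $k$ polynomial in $|z|$. Let $g_t(y)$ be the content of cell $y\in\{0,1\}^k$ at time $t$, including any information about the head. Identify the contents with elements of a finite field $\mathbb F$ of characteristic 2, the blank being 0. Then

$$g_{t+1}(y)=\phi\{g_t(y-1),g_t(y),g_t(y+1)\}$$

for a polynomial $\phi$ of bounded degree, with addresses taken modulo $2^k$. Membership of $z$ in $\mathcal L$ is a claim about the value of $g_{2^k}(0)$.

Extend $g_t$ multilinearly to $\mathbb F^k$. Let $w(y,a,b,c)$ be the multilinear extension of the indicator that $(a,b,c)=(y-1,y,y+1)$. This indicator is a sum, over the $O(k)$ possible final runs of equal bits in $y$, of products of functions of single bit positions. Hence $w$ can be evaluated in polynomial time. For all $y\in\mathbb F^k$,

$$g_{t+1}(y)=\sum_{a,b,c\in\{0,1\}^k}w(y,a,b,c)\,\phi\{g_t(a),g_t(b),g_t(c)\},\tag{3.1}$$

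since both sides are multilinear in $y$ and they agree on $\{0,1\}^k$.

Holding a claimed value of $g_{t+1}(y)$, the verifier treats the $3k$ summation variables in turn. The prover supplies the sum over the later variables, as a polynomial of bounded degree in the current one. The verifier checks that its values at 0 and 1 add up to the claim. It then fixes the variable at a random element of $\mathbb F$ and takes the value of the polynomial there as the new claim.

This leaves a claim about the summand of (3.1) at three points $a,b,c\in\mathbb F^k$. The prover supplies the restriction of $g_t$ to a quadratic curve through them, a polynomial of degree at most $2k$. The verifier uses it to check the summand and then chooses a random point of the curve. It now holds a claimed value of $g_t$ at one point, and it discards everything else. At $t=0$ it checks the claim directly, since $g_0$ is nonzero in only $O(|z|)$ cells.

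A true claim can always be sustained. A false claim becomes true only if two different polynomials of degree $O(k)$ agree at a random point. The probability that this ever happens is $O(2^kk^2/|\mathbb F|)$. It is at most $\frac12$ for a suitable $|\mathbb F|=2^s$ with $s=O(k)$. We take $s=2\cdot3^j$, so that the irreducible polynomial $X^s+X^{s/2}+1$ gives the field explicitly.

In all three cases we now include a step counter in the verifier's state. When the counter is at least $T_0$, an accepting state is followed by the initial state, and any other state has no successor. If $z\in\mathcal L$, the honest prover continues for ever. If not, the process ends or restarts within $T_0+1$ steps from any state, and each fresh session is survived with probability at most $\frac12$. The expected number of steps is then at most $T=3(T_0+1)$.

Finally, take a circuit of fan-in two which tests whether a new state may follow an old state, given the coin. Give each input and each gate a register, holding its value and those of its arguments. Declare $(u,c,v)$ legal when $v$ records a correct accepting evaluation whose coin is $c$ and whose old state is the new state recorded in $u$. This is a conjunction of conditions on at most two entries. A condition on one entry is expressed by pairing it with each value of the coin. If $z\in\mathcal L$, let $S$ be the set of positions which can occur under the honest prover. □

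## 4. Families with a single cost

Fix a survival game with $n$ registers and an integer $T\ge1$. We build a family consisting of the trader, a standard bandit and $N=6n+1$ further bandits, called *workers*.

The trader does best if all workers lower their influence before each purchase and restore it before each sale. This makes them move in rounds. On the way down they depress one another's rewards, by an amount which depends on the paths they follow. We choose the paths so that this amount detects forbidden pairs. A round which makes a legal move can then be slightly more profitable than retirement, while a round which breaks the rules is distinctly less so.

*Labels.* Each worker moves through a set of *labels*, and the sets of different workers are regarded as disjoint. One worker is the *clock*. Its labels are $(b,c)\in\mathbb Z_3\times\{0,1\}$, and $(b,c)$ is followed by $(b+1,c')$, where $c'$ is a fresh fair coin.

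The other workers are *cells* $(b,h,\pm)$, where $b\in\mathbb Z_3$ is the *bank* and $1\le h\le n$. Each cell has a rest label $*$, eight write labels and eight read labels, visited in the cyclic orders

$$\begin{aligned}(b,h,+):&\quad *,\ \mathrm w1,\ \mathrm r1,\ \mathrm w2,\ \mathrm r2,\ \ldots,\ \mathrm w8,\ \mathrm r8,\\ (b,h,-):&\quad *,\ \mathrm w8,\ \mathrm r8,\ \mathrm w7,\ \mathrm r7,\ \ldots,\ \mathrm w1,\ \mathrm r1.\end{aligned}$$

A *display* assigns a label to each worker. In the display $\langle b;u,c,v\rangle$ the clock shows $(b,c)$, the cells $(b,h,\pm)$ show $\mathrm wv_h$, the cells $(b-1,h,\pm)$ show $\mathrm ru_h$, and bank $b+1$ shows $*$. We declare the following pairs of labels, which always belong to different workers, to be *conflicts*:

1. A clock label $(b,c)$, with any label of bank $b$ other than a write label, of bank $b-1$ other than a read label, or of bank $b+1$ other than $*$.
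2. Differently named labels of the cells $(b,h,+)$ and $(b,h,-)$.
3. For each $b$ and each forbidden pair, the two labels, of the clock or of $+$ cells, which represent that pair in a display $\langle b;\cdot,\cdot,\cdot\rangle$.

The conflict-free displays are exactly the $\langle b;u,c,v\rangle$ with $(u,c,v)$ legal.

Put $\theta=1/(2n+1)$. The *toll* $\tau(\sigma)$ of a label $\sigma$ is $\theta$ for clock labels and rest labels, and 0 otherwise. The tolls of a conflict-free display add up to 1. A worker *passes over* a label if it enters that label and then leaves it.

**LEMMA 3.** *Start from a conflict-free display $\langle b;u,c,v\rangle$. Suppose that every worker advances by at least one label and that no label with a positive toll is passed over. Then the clock tosses exactly one coin $c'$, and the conflict-free displays which can be reached are exactly the $\langle b+1;v,c',v'\rangle$ with $(v,c',v')$ legal.*

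**PROOF.** All clock labels carry a toll, so the clock advances once. A conflict-free outcome is therefore $\langle b+1;u',c',v'\rangle$ for some legal triple. The cells $(b,h,\pm)$ travel from $\mathrm wv_h$ to $\mathrm ru'_h$ without meeting $*$. The order of the $+$ cell gives $u'_h\ge v_h$, and that of the $-$ cell gives $u'_h\le v_h$. Hence $u'=v$.

Conversely, advance bank $b$ by one label, bank $b+1$ from $*$ to the required write labels, and bank $b-1$ to $*$. □

*Paths.* Number the conflicts $1,\ldots,J$ and put $m=3J+1$. For a label $\sigma$ define $\xi_1(\sigma),\ldots,\xi_{m+1}(\sigma)$ as follows. If $\sigma$ belongs to conflict $e$, then $(\xi_{3e-1},\xi_{3e},\xi_{3e+1})=(1,-2,1)$. All other entries are 0. Put

$$F_k(\sigma)=4(m+1-k)+\xi_k(\sigma)\quad(k\le m+1),\qquad p_k(\sigma)=F_k(\sigma)-F_{k+1}(\sigma)\quad(k\le m).$$

The $p_k(\sigma)$ are positive integers and $F_k=\sum_{l\ge k}p_l$. The vector $(1,-2,1)$ is orthogonal to every arithmetic progression. Hence, for every $\sigma$,

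$$\sum_kp_k(\sigma)=4m=:H,\qquad \sum_kkp_k(\sigma)=\sum_kF_k(\sigma)=2m(m+1)=:W.\tag{4.1}$$

For the same reason, if $\sigma$ and $\sigma'$ belong to different workers,

$$\sum_{k,l}\min(k,l)\,p_k(\sigma)p_l(\sigma')=\sum_kF_k(\sigma)F_k(\sigma')=A+6I(\sigma,\sigma'\text{ conflict}),\tag{4.2}$$

where $A=16\sum_{k=1}^mk^2$ and $I$ denotes an indicator.

*The family.* Define, in order,

$$L=\binom N2A,\qquad \rho=\frac{W+1}{m+2},\qquad \eta=\frac{\theta}{2(T+2)},\qquad \kappa=\frac{\eta}{L+6},\qquad \varepsilon=\frac{\kappa}{NH},$$

$$\beta=L+1+\eta,\qquad q=(1-\varepsilon H)^N,\qquad B=\frac{2\rho+\varepsilon\beta}{1-q},\qquad C=B+2N(W+1)+2,\qquad\gamma=\frac1{2C}.$$

Note that $\rho\ge1$, $\kappa\le\frac12$ and $\varepsilon\beta\le1$. Since $1-q\le\kappa$, we also have $B\ge2/\kappa$. The bandits are as follows:

1. A worker has states $(\sigma,k)$, where $\sigma$ is one of its labels and $0\le k\le m+1$. From $(\sigma,k)$ it moves to $(\sigma,k-1)$ if $k\ge1$. From $(\sigma,0)$ it moves to $(\sigma',m+1)$, where $\sigma'$ is the next label.
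2. Its rewards are $R(\sigma,m+1)=1-\varepsilon\tau(\sigma)$, $R(\sigma,k)=kp_k(\sigma)$ for $1\le k\le m$, and $R(\sigma,0)=0$.
3. Its influence is $1-\varepsilon d$, where the *depth* of $(\sigma,k)$ is $d=\sum_{k<l\le m}p_l(\sigma)$. The depth is 0 exactly when $k\ge m$, and $H$ exactly when $k=0$.
4. Each worker also has a *dormant* state, of reward 0 and depth 0. When chosen there, it moves with probability $\gamma$ to $(\sigma^0,m+1)$ and otherwise stays. Here $\sigma^0$ is $(0,0)$ for the clock and $*$ for a cell.
5. The standard bandit has reward $\rho$. For the present the trader has rewards $-B$ and $B$. We shall divide all rewards by $B$ at the end.

Thus $q\le\Pi\le1$. In the initial state $x^0$ every worker is dormant and the trader is about to buy. If $d_i$ denotes the depth of worker $i$, then $\varepsilon\sum_id_i\le\kappa$, and so

$$(1-\kappa)\,\varepsilon\sum_{i\ne j}d_i\ \le\ 1-\prod_{i\ne j}Q_i\ \le\ \varepsilon\sum_{i\ne j}d_i.\tag{4.3}$$

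*An accounting identity.* Let $\Phi(x)$ be the sum of the following terms. A worker in state $(\sigma,k)$ contributes

$$\sum_{l=k+1}^{m+1}\{R(\sigma,l)-\rho\}+\varepsilon\tau(\sigma)I(k=0),$$

which by (4.1) equals $\rho$ when $k=0$. The trader contributes $B-\rho$ when it is about to buy. All other states contribute 0. The values of $\Phi$ lie in an interval of length $C-2$.

Define the *loss* $\ell(t)\ge0$ of the choice made at $t$ by

$$\ell(t)=\begin{cases}R(\sigma,k)\big(1-\prod_{i\ne j}Q_i\big)+\varepsilon\tau(\sigma)I(k=1),&\text{worker $j$ in state }(\sigma,k),\\ \rho,&\text{a dormant worker},\\ \rho(1-\Pi),&\text{the standard bandit},\\ B(1-\Pi),&\text{a sale},\\ B(\Pi-q),&\text{a purchase}.\end{cases}$$

We say that a worker chosen in state $(\sigma,1)$ *pays* the toll $\tau(\sigma)$. Substitution in each case, using $B(1-q)=2\rho+\varepsilon\beta$ for a purchase, shows that on every sample path

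$$r(t)-\rho=\Phi\{X(t+1)\}-\Phi\{X(t)\}+\varepsilon\beta I(\text{purchase at }t)-\ell(t).\tag{4.4}$$

**DEFINITION 4.** A *round* consists of the epochs after one purchase, up to and including the next. It contains exactly one sale. Its *gain* is $\beta-\varepsilon^{-1}\sum\ell(t)$, the sum being over the round. The round is *perfect* if:

(a) every worker has depth 0 at its sale and depth $H$ at its purchase;

(b) the display at its purchase is conflict-free; and

(c) the tolls paid during the round add up to 1.

**LEMMA 4.** *Every round has gain at most $2\eta$. An imperfect round has gain at most $2\eta-\theta$.*

**PROOF.** Depths are integers. If some depth is positive at the sale, then $1-\Pi\ge\varepsilon$. If some depth is below $H$ at the purchase, then $\Pi-q\ge\varepsilon(1-\varepsilon H)^{N-1}\ge\varepsilon/2$. So if (a) fails, the loss is at least $B\varepsilon/2\ge\varepsilon/\kappa\ge\varepsilon(L+6)$, and the gain is at most $\eta-5$.

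Suppose that (a) holds, and let $\sigma_i$ be the label of worker $i$ at the purchase. Its last $m$ steps are taken from $(\sigma_i,m),\ldots,(\sigma_i,1)$, and all follow the sale. Call them its *final steps* $m,\ldots,1$. At any time in the round, its depth is at least the sum of $p_k(\sigma_i)$ over the final steps already taken.

Consider final step $k$ of worker $i$ and final step $l$ of worker $j\ne i$. If the former comes first, then by (4.3) it contributes at least $(1-\kappa)\varepsilon\,l\,p_l(\sigma_j)p_k(\sigma_i)$ to the loss of the latter. In the other order the same holds with the factor $k$ in place of $l$. This is the pairwise comparison behind the ratio rule of Smith (1956). Summing over all such pairs and using (4.2), we find that the loss apart from tolls is at least

$$(1-\kappa)\,\varepsilon\,(L+6\nu),$$

where $\nu$ is the number of conflicts in the display.

Recall that $\kappa(L+6)=\eta$. If $\nu\ge1$, the gain is at most $2\eta-5$. If $\nu=0$, it is at most $2\eta+1$ minus the tolls paid. In that case the final steps alone pay tolls of 1, and any further positive toll is $\theta$. □

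**LEMMA 5.** *Suppose that the game is $T$-bounded. For every initial state, every policy and every $t$,*

$$E\sum_{s<t}\{r(s)-\rho\}\le C.\tag{4.5}$$

*From $x^0$ the left side is at most 0. It is at most $-\frac12$ if $t\ge1$ and the first choice is not the standard bandit.*

**PROOF.** Suppose that two consecutive rounds are perfect. In the second, every worker goes from depth $H$ to depth 0 and back. It therefore advances by at least one label and pays the toll of every label it enters. By (b) and (c), no label with a positive toll is passed over. Lemma 3 shows that the second round makes a legal move from the position written in the first. The move responds to the only coin tossed in that round, and this coin is independent of the earlier history.

Call a maximal sequence of consecutive perfect rounds a *run*. The end $t_k$ of the first round of the $k$th run is a stopping time. Given the history to $t_k$, the remaining rounds of the run form an initial part of a play of the survival game, under a possibly randomised strategy. Their expected number is at most $T$.

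Let $Y$ and $Z$ count the perfect and the imperfect rounds completed in the first $t$ epochs. At most $Z+1$ of the $t_k$ fall in this period, so

$$EY\le(T+1)(EZ+1).$$

By Lemma 4, the expected total gain of the completed rounds is at most

$$2\eta\,(EY+EZ)-\theta EZ\ \le\ 2\eta(T+1)+\{2\eta(T+2)-\theta\}EZ\ \le\ 1.$$

Now sum (4.4) over $s<t$. The terms in $\Phi$ contribute at most $C-2$. The first purchase, which belongs to no round, contributes at most $\varepsilon\beta\le1$. The completed rounds contribute at most $\varepsilon\le1$ in expectation, and all remaining terms are nonpositive. This proves (4.5).

Starting from $x^0$, let $\zeta$ be the first time at which some worker is not dormant. Let $U$ count the epochs $s<\min(t,\zeta)$ at which the standard bandit is not chosen. Before $\zeta$ we have $\Pi=1$, the workers earn nothing, and the trader's undiscounted total is 0 or $-B$. Hence

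$$\sum_{s<\min(t,\zeta)}\{r(s)-\rho\}\le-\rho U\le-U.$$

Also $P(\zeta\le t)\le\gamma EU$. Applying (4.5) from time $\zeta$ gives

$$E\sum_{s<t}\{r(s)-\rho\}\le(\gamma C-1)EU=-\tfrac12EU,$$

which proves both remaining assertions. □

Put

$$\Lambda=17N(m+2)+2,\qquad\delta=\varepsilon\eta/\Lambda,\qquad C'=B+C+(\rho+1)(N/\gamma+\Lambda).$$

**LEMMA 6.** *Suppose that the game is safe. There is a policy from $x^0$ such that, for every $t$,*

$$E\sum_{s<t}\{r(s)-\rho-\delta\}\ge-C'.$$

**PROOF.** Choose $u,v\in S$ with $(u,0,v)$ legal. Wake every worker, bring each to depth $H$ at its label in $\langle0;u,0,v\rangle$, and buy. This preparation has expected length at most $N/\gamma+\Lambda$. Its only negative reward is the purchase, which costs at most $B$.

Suppose that a purchase has just been made, with all workers at depth $H$, with a conflict-free display $\langle b;u,c,v\rangle$ and with $v\in S$. Perform the following round:

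1. Choose each worker once. These choices have reward 0 and loss 0, and they bring every depth to 0. Observe the clock's coin $c'$ and select $v'\in S$ with $(v,c',v')$ legal.
2. Sell. The loss is 0.
3. Let $\sigma_i$ be the label of worker $i$ in $\langle b+1;v,c',v'\rangle$. Taking one worker at a time, advance it to $(\sigma_i,m)$. All the others have depth 0 meanwhile, and by Lemma 3 no positive toll is paid. The loss is 0.
4. For $k=m,\ldots,1$, choose each worker once. Of any two such steps, the later has the smaller or equal number. By (4.2) and (4.3), the loss is at most $\varepsilon L$, plus $\varepsilon$ for tolls.
5. Buy. The loss is 0.

The round lasts at most $\Lambda$ epochs, has gain at least $\eta$ and restores the situation from which we started. Repeat it for ever. By (4.4), the sum of $r(s)-\rho$ over the first $t'$ epochs after the preparation is at least

$$\varepsilon\eta\,(t'/\Lambda-1)-\varepsilon(L+1)-(C-2)\ \ge\ \delta t'-C.$$

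Adding the contribution of the preparation, and using $\delta\le1$, gives the result. □

Call a family a *one-cost family* if it consists of the trader together with bandits whose rewards are all nonnegative.

**THEOREM 7.** *Consider one-cost families containing a standard bandit with reward $M(1-\alpha)$, and initial states $x$ with $\Pi(x)=1$. It is EXPTIME-hard to distinguish between the following cases:*

(i) *$V(x)=M$, and the standard bandit is the only optimal first choice.*

(ii) *$V(x)\ge M+1$, and the standard bandit is not an optimal first choice.*

*Hence, for one-cost families, the value problem and the problem of deciding whether a given action is optimal are both EXPTIME-complete.*

**PROOF.** Apply the construction to the game given by Lemma 2(i), and take $1-\alpha=\delta/(2C')$. The family has polynomially many bandits and bandit states, and all its data are rationals of polynomial length. For any bounded sequence $(a_s)$,

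$$\sum_{s\ge0}\alpha^sa_s=\sum_{t\ge1}(1-\alpha)\alpha^{t-1}\sum_{s<t}a_s,\tag{4.6}$$

and the weights $(1-\alpha)\alpha^{t-1}$ add up to 1.

If the game is $T$-bounded, Lemma 5 and (4.6) give $V(x^0)\le\rho/(1-\alpha)$. The standard bandit attains this bound, and any other first choice falls short by at least $\frac12$. If the game is safe, Lemma 6 gives

$$V(x^0)\ge\frac{\rho+\delta}{1-\alpha}-C'=\frac{\rho}{1-\alpha}+C'.$$

The standard bandit leaves the state unchanged, so it is an optimal choice at $x^0$ only if $V(x^0)=\rho/(1-\alpha)$.

Divide all rewards by $B$ and put $M=\rho/\{B(1-\alpha)\}$. Since $C'\ge B$, the two cases become (i) and (ii). Membership of EXPTIME was noted in Section 2. □

These families are very close to both of the classical ones. Without the trader they are covered by Nash's theorem. With every $Q_i$ replaced by 1 they are covered by Gittins' theorem, and in fact $1-\kappa\le\Pi\le1$, where $\kappa$ may be made as small as we please by increasing $T$.

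## 5. The extent of Nash indexation

We now show that any cone not covered by Proposition 1 can imitate every family. We slow each bandit down by the usual uniformisation device, and divide each of its steps into short steps in the permitted directions.

**LEMMA 8.** *Let $\mathcal K$ be a fixed cone which lies in no closed half-plane bounded by a line through the origin. Given any family and any state $x$, one can construct in polynomial time a family of type $\mathcal K$, and a state whose value is within $\frac14$ of $V(x)$.*

**PROOF.** The convex cone generated by $\mathcal K$ is the whole plane. Hence there are $u_0,\ldots,u_{d-1}\in\mathcal K$ such that every rational vector is a combination of them with strictly positive rational coefficients, which can be found in polynomial time. Write

$$\{R_i(y),D_i(y)\}=\sum_{l<d}\lambda_{il}(y)u_l,\qquad \{R_i^k(y),D_i^k(y)\}=\sum_{l<k}\lambda_{il}(y)u_l\quad(0\le k\le d).$$

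Let $a$ be a new rational discount rate close to 1, and put $p=(1-a^d)/(1-\alpha)$. The new bandit $i$ has states $(y,k)$, with $y\in\Omega_i$ and $0\le k<d$. It moves from $(y,k)$ to $(y,k+1)$ if $k<d-1$. It moves from $(y,d-1)$ to $(y',0)$ with probability

$$a^{-d}\{(1-p)I(y'=y)+p\alpha P_i(y,y')\}.$$

These numbers add up to 1 by the choice of $p$. Its reward and influence are

$$\hat R_i(y,k)=pa^{-k}\{R_i^{k+1}(y)-R_i^k(y)\},\qquad \hat Q_i(y,k)=a^{-k}\{Q_i(y)-pD_i^k(y)\}.$$

For $a$ close enough to 1 we have $p<1$ and $\hat Q_i>0$. Since $(1-p)Q_i+p\alpha P_iQ_i=Q_i-pD_i^d$, we obtain

$$\{\hat R_i(y,k),\hat D_i(y,k)\}=pa^{-k}\lambda_{ik}(y)u_k$$

for every $k$, including $k=d-1$. The new family is therefore of type $\mathcal K$.

Write its joint states as $(x,\mathbf k)$, with $|\mathbf k|=\sum_ik_i$, and take $a$ so close to 1 that $a^{-|\mathbf k|}\le2$ always. Put

$$U(x,\mathbf k)=V(x)-p\sum_iR_i^{k_i}(x_i)\prod_{l\ne i}Q_l(x_l).$$

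We test $a^{-|\mathbf k|}U$ in the new optimality equation. The *residual* of a choice is its immediate reward, plus $a$ times the expected next value of the test function, minus the current value. The constants in the $O(\cdot)$ terms below do not depend on $a$. They are at most exponential in a fixed polynomial of the length of the original data.

If $k_j<d-1$, then $a^{|\mathbf k|}$ times the residual of $j$ is

$$p\,(R_j^{k_j+1}-R_j^{k_j})\Big\{\prod_{i\ne j}(Q_i-pD_i^{k_i})-\prod_{i\ne j}Q_i\Big\}=O(p^2).$$

If $k_j=d-1$, let $\mathbf k'$ be $\mathbf k$ with $k_j$ replaced by 0. The same multiple of the residual is

$$\begin{aligned}&p\,(R_j-R_j^{d-1})\prod_{i\ne j}(Q_i-pD_i^{k_i})+(1-p)U(x,\mathbf k')+p\alpha P_jU(x,\mathbf k')-U(x,\mathbf k)\\ &\qquad=p\Big\{R_j\prod_{i\ne j}Q_i+\alpha P_jV(x)-V(x)\Big\}+O(p^2).\end{aligned}$$

The last expression in braces is nonpositive, and it vanishes when $j$ is optimal at $x$ in the original family. So in every state the greatest residual is $O(p^2)$ in absolute value.

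The dynamic programming operator is a contraction of modulus $a$, and $1-a\ge p(1-\alpha)/d$. The new value function therefore differs from $a^{-|\mathbf k|}U$ by $O(p^2)/(1-a)=O(p)$. Since $U(x,\mathbf 0)=V(x)$, a choice of $a$ with polynomially many bits gives the required accuracy. □

**THEOREM 9.** *Let $\mathcal K$ be any cone. If $\mathcal K$ lies in a closed half-plane bounded by a line through the origin, then every family of type $\mathcal K$ has an optimal index policy, computable in polynomially many arithmetic operations. Otherwise the value problem for families of type $\mathcal K$ is EXPTIME-complete.*

**PROOF.** The first assertion is Proposition 1. For the second, apply Lemma 8 to the families of Theorem 7 and compare the resulting value with $M+\frac12$. □

Thus, among hypotheses on the directions of the one-step vectors, the three of Denardo, Feinberg and Rothblum (2013) form a complete list, up to the transformation (2.1).

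Theorem 7 also bears on Nash's model with nonnegative rewards. In the *budget problem*, each state has a nonnegative reward and a nonnegative cost, both discounted and subject to influence. We ask whether some policy has expected total cost at most $b$ and expected total reward at least $v$. When $D_i\ge0$ throughout, Denardo, Feinberg and Rothblum (2013) show that an initial randomisation over two index policies suffices.

**COROLLARY 10.** (i) *The budget problem is EXPTIME-complete.*

(ii) *For families with rewards of either sign, it is EXPTIME-hard to distinguish $V(x)=0$ from $V(x)\ge1$. Hence no polynomial-time algorithm approximates the value to within any factor.*

(iii) *Unless PSPACE = EXPTIME, there is no polynomial bound on the size of the Boolean circuits needed to describe stationary policies which earn within $\frac12$ of $V(x)$ in one-cost families.*

**PROOF.** We use the families constructed for Theorem 7, in which $\Pi\le1$.

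(i) Membership follows from linear programming over discounted occupation measures. For hardness, regard the trader's reward $-1$ as a reward 0 with a cost 1. Add a second standard bandit, with reward $1+M(1-\alpha)$ and cost 1. All other costs are 0. The greatest expected reward net of cost is still $V(x)$. Put $b=1/\{2(1-\alpha)\}$.

In case (i) of Theorem 7, a policy within the budget earns at most $M+b$. In case (ii), a policy with net reward at least $M+1$ has its cost in $[0,2b]$. The two retirement policies have net reward $M$ and costs 0 and $2b$. Use the first policy with probability $\frac12$, and divide the remaining probability between the other two so that the expected cost is exactly $b$. The expected reward is then at least $M+b+\frac12$.

(ii) Apply (2.1) with $\mu=-M$.

(iii) A policy given by a circuit of polynomial size can be evaluated to within $\frac18$ in polynomial space. Only exponentially many epochs matter, and the transition probabilities over such periods can be computed by recursive squaring with polynomially many bits of precision. If the stated bound existed, trying every circuit of that size would distinguish the two cases of Theorem 7 in polynomial space. □

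Part (iii) applies however much time is spent on finding the policy. It covers, for example, any efficiently evaluated rule based on polynomially many precomputed numbers of polynomial length, such as indices with several components.

In Theorem 7 the discount rate is exponentially close to 1, and the gap is exponentially small relative to $M$. The problem remains intractable without these features.

**THEOREM 11.** *It is PSPACE-hard to compute $V(x)$ to within $\frac18$ for each of the following classes:*

(i) *One-cost families in which $V(x)$ and $1/(1-\alpha)$ are bounded by a polynomial in the length of the data.*

(ii) *Families with any fixed rational discount rate $\alpha_0\in(0,1)$, in which only one bandit has negative rewards.*

(iii) *One-cost families with deterministic transitions.*

**PROOF.** (i) Use Lemma 2(ii) in the proof of Theorem 7. When $T$ is polynomially bounded, so is $1/\varepsilon$. Since $1-q\ge\varepsilon H$, so are $B$, $C'$, $1/\delta$, $1/(1-\alpha)$ and $V(x^0)$.

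(ii) Take a family from (i). Increasing $\alpha$ only widens the gap, so we may assume that $\alpha\ge\alpha_0$. Give each bandit a counter $k$ of the times it has been chosen, stopped at $t^*$. Multiply its reward and influence by $(\alpha/\alpha_0)^k$, and discount by $\alpha_0$.

For $t\le t^*$ the counters add up to $t$, so the discounted reward at $t$ is $\alpha^tr(t)$, as before. Later it is at most $\alpha^t|r(t)|$ in absolute value. A polynomially bounded $t^*$ therefore changes the value by less than $\frac14$.

(iii) Use Lemma 2(iii), let the clock's coin always be 0, and take $\gamma=1$. Inequality (4.5) and Lemma 6 hold with the same proofs. After division by $B$, the two cases are $V(x^0)\le M+C/B$ and $V(x^0)\ge M+C'/B$, and $C'\ge B+C$. □

For a fixed discount rate only polynomially many epochs affect the value to this accuracy, so it can be approximated in polynomial space and (ii) is best possible. We do not know whether the exact value problem is EXPTIME-hard for a fixed discount rate, nor whether one-cost families admit a constant-factor approximation.
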